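\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ct}{^{\mathsf{H}}}

\begin{document}

\title{Short Proofs of Solvability and Stability Conditions for
Consensus-Controlled DC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of corrected forms of the two theorems of Nahata, Turan,
and Ferrari-Trecate on DC microgrids with consensus-based secondary control and
connected electrical and communication graphs. Under their gain conditions,
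each controlled generation unit acts as an inductor in parallel with an RL
branch. One power balance then shows that an equilibrium with positive voltages
and nonnegative incremental load conductances is locally exponentially stable,
up to a conserved common offset of the consensus states. Without exponential
loads, the result is global. For constant-power loads below an explicit bound,
one Lipschitz estimate gives both a high-voltage solution and the solution-free
region around it. The corrections concern the norm in this bound, the conserved
offset, and the voltage at which the loads are tested after communication is
lost. We show that the original statements fail without them.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An islanded DC microgrid (DCmG) relies on its distributed generation units
(DGUs) both to hold the voltages near their references and to divide the demand
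in proportion to their ratings. These tasks are usually assigned to two control
layers. Decentralized primary regulators, such as those of \cite{Passivity},
stabilize the voltages. Secondary regulators then shift the references by
running a consensus protocol over a communication network \cite{Tucci,Trip}.

Nahata, Turan, and Ferrari-Trecate \cite{NTF}, extending \cite{ECC}, analyze
such a scheme with dynamic lines and ZIE (constant impedance, constant current,
and exponential) loads. They state two theorems.\footnote{Theorem numbers and
all comments on \cite{NTF} refer to its arXiv version.} The first,
\cite[Theorem III.1]{NTF}, locates the steady-state voltages under
constant-power loads. Its proof computes the rank of a nonsymmetric Laplacian,
builds a basis for the range of an augmented matrix, and then invokes the
solvability theorem of \cite{Collapse}. The second, \cite[Theorem IV.1]{NTF},
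gives conditions on gains and loads for closed-loop stability. Its proof uses a
nondiagonal Lyapunov matrix, a lemma on block matrices, a state-dependent
dissipation matrix, and a two-stage computation of a LaSalle invariant set.

Related tools have been developed for other networks. Fixed-point tests for
power flow appear in \cite{Bolognani,Collapse,Wang,Cui}. The closest to ours is
\cite[Corollary 1]{Wang}, which gives existence and uniqueness within a box,
while \cite{Cui} obtains a sharper test and a solution-free region by complex
analysis. Decentralized small-signal criteria for DCmGs are given in
\cite{Laib,Sun}. The recent criterion of \cite{Sun} assumes resistive lines and
requires a separate check of the modes hidden from the device ports. For the
closed loop of \cite{NTF}, we know of no earlier stability proof other than the
original one.

\subsection{Paper Contributions}

This paper proves both theorems directly from the model, and uses no result of
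\cite{NTF} or \cite{Collapse}.

First, we reduce the stability theorem to a few lines by splitting each DGU
current into two parts. The split makes the stored energy and the dissipation
diagonal at the same time, and the linearized closed loop becomes a passive
circuit. No matrix definiteness test or invariant-set computation remains. The
conclusion also improves: convergence is exponential, and the load inequality
need not be strict. The ingredients are classical, namely Foster's
partial-fraction realization \cite{Guillemin} and the energy argument for
eigenvalues of dissipative systems \cite{Mehl,Networks}. What we add is the
observation that the gain conditions of \cite{Passivity,NTF} say exactly that
the elements of this realization are positive.

Second, we shorten the proof of the existence theorem. A quadratic form
replaces the range computation. The contraction is the one used in
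\cite{Collapse,Wang}, but we estimate it with only one argument confined to the
box, so that the same inequality gives the solution-free region.

Third, we correct three claims of \cite{NTF} that are false if read literally.
\begin{enumerate}
\item[(C1)] The solvability bound is printed with the norm of the vector
$P_{cri}P_L^*$. We use the induced norm of the matrix $P_{cri}[P_L^*]$, which
is the matrix in the fixed-point equation of \cite{NTF}. This is a stronger
hypothesis, but no positive threshold on the vector norm suffices
(Section~\ref{sec:ex1}).
\item[(C2)] Under secondary control no equilibrium is isolated, since a common
constant can be added to the consensus states (Lemma~\ref{lem:eq}). Asymptotic
stability can hold only up to this constant.
\item[(C3)] Without communication, the load inequality must be evaluated at the
reference voltages, which are then the equilibrium voltages
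(Section~\ref{sec:ex2}).
\end{enumerate}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:secondary}
and~\ref{sec:stability} prove the existence and stability theorems, and
Section~\ref{sec:examples} gives the counterexamples.

\subsection{Preliminaries and notation}

\textit{Vectors and matrices:} We write $[x]$ for the diagonal matrix with
diagonal $x$, $\one$ for the all-ones vector, and $\mathbf{I}$ for the
identity. Powers of vectors and inequalities between them are taken entrywise.
The symbols $A^\dagger$ and $A\ct$ denote the pseudoinverse and the conjugate
transpose, and $\|A\|_\infty=\max_i\sum_j|A_{ij}|$. We set
$H^1=\{x\in\Rset^N:\one^Tx=0\}$.

\textit{Graphs:} For a connected undirected graph with positive weights,
incidence matrix $B$, and Laplacian $\LL$, the kernels of $B^T$ and $\LL$ are
spanned by $\one$, and $\LL$ has range $H^1$. Hence, for any vector $s>0$ and
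any real or complex $x$,
\begin{equation}
\label{eq:connected}
B^Tx=0\ \text{ and }\ s^Tx=0\quad\Longrightarrow\quad x=0 .
\end{equation}

\textit{Standard theorems:} We use two textbook results
\cite[Appendix B and Chapter 4]{Khalil}. By Banach's theorem, a contraction of
a nonempty closed subset of $\Rset^N$ into itself has exactly one fixed point.
By the linearization theorem, an equilibrium of a smooth vector field is
locally exponentially stable if all eigenvalues of its Jacobian have negative
real parts, and unstable if one has positive real part. In the former case,
stability is global if the vector field is affine.

\section{DCmG model and primary control}
\label{sec:model}

We adopt the model of \cite{NTF}.

\textit{Network and DGUs:} A connected graph with incidence matrix
$B\in\Rset^{N\times M}$ describes $N$ nodes joined by $M$ lines. Each node
carries a DGU and a load. The node voltages $V$, DGU currents $I_t$, and line
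currents $I$ obey
\begin{align*}
C_t\dot V&=I_t-I_L(V)-BI,\\
L_t\dot I_t&=-V-R_tI_t+V_t,\\
L\dot I&=B^TV-RI,
\end{align*}
where $V_t$ is the converter command and $C_t,L_t,R_t,L,R$ are diagonal with
positive diagonal entries. The electrical Laplacian is $\LL_e=BR^{-1}B^T$.

\textit{Loads:} The load at node $i$ draws the current
\[
I_{Li}(V_i)=Y_{Li}V_i+\bar I_{Li}+P^*_{Li}V_i^{r_i-1},
\]
with $Y_{Li}\ge0$ and $\bar I_{Li},P^*_{Li},r_i\in\Rset$. The diagonal matrix
$Y_L$ collects the $Y_{Li}$. We take $V>0$ in general. For $r=0$
(constant-power loads) any $V$ with nonzero entries is allowed. For $P_L^*=0$
the last term is absent and $V$ is arbitrary.

\textit{Primary regulators:} Given references $V_{ref}>0$ and a secondary input
$\omega$, DGU $i$ applies
\begin{align*}
\dot v_i&=V_{ref,i}-V_i-\omega_i,\\
V_{ti}&=k_{1,i}V_i+k_{2,i}I_{ti}+k_{3,i}v_i+k_{4,i}\omega_i,
\end{align*}
with $k_{3,i}\ne0$. We abbreviate
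\[
(\alpha_i,\beta_i,\gamma_i,\kappa_i)
=\frac{(k_{1,i}-1,\ k_{2,i}-R_{ti},\ k_{3,i},\ k_{4,i})}{L_{ti}} .
\]

\section{Secondary control and its equilibria}
\label{sec:secondary}

\subsection{Objectives and closed loop}

Let $s>0$ be the vector of rated currents, written $I_t^s$ in \cite{NTF}.

\begin{definition}\textbf{(Control objectives \cite{NTF}).}
Current sharing means that $I_t$ is a multiple of $s$. Voltage balancing means
that $s^TV=s^TV_{ref}$.
\end{definition}

Let $\LL_c$ be the Laplacian of a connected undirected communication graph, and
put $K=[s]^{-1}\LL_c$. The kernel of $K$ is spanned by $\one$, and $s^TK=0$.
The secondary controller is $\dot\Omega=K^TI_t$, $\omega=K\Omega$, so the
closed loop reads
\begin{subequations}
\label{eq:loop}
\begin{align}
C_t\dot V&=I_t-I_L(V)-BI,\label{eq:V}\\
\dot I_t&=[\alpha]V+[\beta]I_t+[\gamma]v+[\kappa]K\Omega,\label{eq:It}\\
\dot v&=V_{ref}-V-K\Omega,\label{eq:v}\\
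L\dot I&=B^TV-RI,\label{eq:I}\\
\dot\Omega&=K^TI_t.\label{eq:Om}
\end{align}
\end{subequations}
Its state is $X=(V,I_t,v,I,\Omega)$. Without communication, \eqref{eq:Om} and
the terms containing $\Omega$ are deleted. We call the result the
\emph{primary system}.

\subsection{Analysis of equilibria}

The matrix $\Pi=\mathbf{I}-s\one^T/(\one^Ts)$ is the projection onto $H^1$
whose kernel is spanned by $s$.

\begin{lemma}
\label{lem:eq}
A vector $V$ is the voltage of an equilibrium of \eqref{eq:loop} if and only if
\begin{equation}
\label{eq:pf}
\Pi\bigl(\LL_eV+I_L(V)\bigr)=0,\qquad s^TV=s^TV_{ref}.
\end{equation}
The equilibria with this voltage meet both objectives and form a line, along
which $\Omega$ changes by multiples of $\one$. The primary system has exactly
one equilibrium $\bar X'$, with voltage $V_{ref}$.
\end{lemma}

\begin{proof}
Set the derivatives to zero. Equations \eqref{eq:I} and \eqref{eq:V} say that
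$I=R^{-1}B^TV$ and $I_t=\LL_eV+I_L(V)$. Equation \eqref{eq:Om} says that $I_t$
is a multiple of $s$, that is, $\Pi I_t=0$. Equation \eqref{eq:v} reads
$\LL_c\Omega=[s](V_{ref}-V)$. It is solvable exactly when $s^TV=s^TV_{ref}$,
and then fixes $\Omega$ up to a multiple of $\one$. Finally, \eqref{eq:It}
fixes $v$. In the primary system, \eqref{eq:v} gives $V=V_{ref}$, and $I,I_t,v$
follow as before.
\end{proof}

For $r=0$, equations \eqref{eq:pf} take the form
\begin{equation}
\label{eq:pfmatrix}
\tilde\LL V=\tilde I-\tilde\LL_t[V]^{-1}P_L^*,
\end{equation}
where
\[
\tilde\LL=\begin{bmatrix}\Pi(\LL_e+Y_L)\\ s^T\end{bmatrix},\quad
\tilde I=\begin{bmatrix}-\Pi\bar I_L\\ s^TV_{ref}\end{bmatrix},\quad
\tilde\LL_t=\begin{bmatrix}\Pi\\ 0\end{bmatrix}.
\]
Since $\Pi\LL_e=\LL_e$, these are the quantities so named in \cite{NTF}.

\begin{theorem}\textbf{(Voltage solutions under constant-power loads).}
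\label{thm:existence}
Suppose that $V^*=\tilde\LL^\dagger\tilde I$ has no zero entry. Put
$P_{cri}=4[V^*]^{-1}\tilde\LL^\dagger\tilde\LL_t[V^*]^{-1}$, assume that
\begin{equation}
\label{eq:Delta}
\Delta=\bigl\|P_{cri}[P_L^*]\bigr\|_\infty<1,
\end{equation}
and let $\delta_\pm=(1\pm\sqrt{1-\Delta})/2$.
\begin{enumerate}
\item[1)] Equation \eqref{eq:pfmatrix} has exactly one solution in
\[
\HH=\{V:\|[V^*]^{-1}V-\one\|_\infty\le\delta_-\}
\]
and none in
\[
\II=\{V:[V^*]^{-1}V>(1-\delta_+)\one\}\setminus\HH .
\]
\item[2)] If $P_L^*=0$, its only solution is $V^*$.
\item[3)] If $(1-\delta_+)V^*<V_{ref}$, it has no solution in
$\JJ=\{V:V\le(1-\delta_+)V^*\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\tilde\LL x=0$, then $(\LL_e+Y_L)x$ is a multiple of $s$ and $s^Tx=0$, so
$x^T(\LL_e+Y_L)x=0$. This forces $B^Tx=0$, and $x=0$ by \eqref{eq:connected}.
Thus $\tilde\LL$ maps $\Rset^N$ injectively, hence bijectively, to the
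$N$-dimensional space $H^1\times\Rset$, on which $\tilde\LL^\dagger$ is its
inverse. The right side of \eqref{eq:pfmatrix} always lies in this space. This
gives Statement~2) and shows that, with $u=[V^*]^{-1}V$, equation
\eqref{eq:pfmatrix} is equivalent to
\[
u=F(u):=\one-\tfrac14P_{cri}[P_L^*]\,u^{-1}.
\]

Note that $\delta_-+\delta_+=1$ and $\delta_-\delta_+=\Delta/4$. Let $u$ lie in
the box $\UU=\{u:\|u-\one\|_\infty\le\delta_-\}$. Then $u_i\ge\delta_+$, so
$\|F(u)-\one\|_\infty\le\delta_-$, that is, $F(u)\in\UU$. Moreover, for every
$w>0$,
\begin{equation}
\label{eq:lip}
\begin{split}
\|F(u)-F(w)\|_\infty
&\le\delta_-\delta_+\max_i\frac{|u_i-w_i|}{u_iw_i}\\
&\le\frac{\delta_-}{\min_iw_i}\,\|u-w\|_\infty .
\end{split}
\end{equation}
For $w\in\UU$ the factor is at most $\delta_-/\delta_+<1$, so $F$ has a unique
fixed point $u\in\UU$ by Banach's theorem. The factor is still less than one
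for every $w>\delta_-\one=(1-\delta_+)\one$, so any such fixed point $w$ equals
$u$. This is Statement~1).

Under the hypothesis of Statement~3), every $V\in\JJ$ has $s^TV<s^TV_{ref}$,
which violates the last row of \eqref{eq:pfmatrix}.
\end{proof}

\begin{remark}\textbf{(Relation to \cite[Theorem III.1]{NTF}).}
For $V^*>0$, the sets $\HH$ and $\II$ are defined as in \cite{NTF}. We use
normalized voltages because the box
$(1-\delta_-)V^*\le V\le(1+\delta_-)V^*$ written there is empty when
$\delta_->0$ and some $V_i^*<0$. Correction (C1) affects only Statement~1). The
proofs of Statements~2) and~3) use neither \eqref{eq:Delta} nor the value of
$\delta_+$, so these two statements also hold as printed in \cite{NTF}.
\end{remark}

\section{Stability of the closed loop}
\label{sec:stability}

We return to arbitrary exponents. By Lemma~\ref{lem:eq}, an equilibrium with
positive voltages exists exactly when \eqref{eq:pf} has a positive solution,
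which is the standing assumption of \cite[Theorem IV.1]{NTF}. We say that the
\emph{load condition} holds at $V>0$ if
\begin{equation}
\label{eq:load}
(1-r_i)P_{Li}^*V_i^{r_i}\le Y_{Li}V_i^2\quad\text{for all }i .
\end{equation}
Equivalently, all incremental conductances
$dI_{Li}/dV_i=Y_{Li}+(r_i-1)P_{Li}^*V_i^{r_i-2}$ are nonnegative. In
\cite{NTF}, strict inequality is required when $r_i<1$. When $r_i\ge1$,
\eqref{eq:load} is automatic for loads with $P_{Li}^*\ge0$, a sign convention
that the proof in \cite{NTF} uses tacitly.

\begin{theorem}\textbf{(Exponential stability).}
\label{thm:stability}
Suppose that, for every $i$, $k_{4,i}=k_{1,i}-1$ and
\begin{equation}
\label{eq:gains}
\begin{gathered}
k_{1,i}<1,\qquad k_{2,i}<R_{ti},\\
0<k_{3,i}<(k_{1,i}-1)(k_{2,i}-R_{ti})/L_{ti}.
\end{gathered}
\end{equation}
\begin{enumerate}
\item[1)] Let $\bar X$ be an equilibrium of \eqref{eq:loop} such that
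$\bar V>0$ and \eqref{eq:load} holds at $\bar V$. On the invariant hyperplane
$\one^T\Omega=\one^T\bar\Omega$, it is locally exponentially stable, and
globally so if $P_L^*=0$. In the full state space it is Lyapunov stable, and
every trajectory starting near it (anywhere, if $P_L^*=0$) converges
exponentially to $\bar X$ with $\bar\Omega$ replaced by $\bar\Omega+\eta\one$,
where $\eta=\one^T(\Omega(0)-\bar\Omega)/N$.
\item[2)] If \eqref{eq:load} holds at $V_{ref}$, the equilibrium $\bar X'$ of
the primary system is locally exponentially stable, and globally so if
$P_L^*=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Statement 1):} In this proof, $V,I_t,v,I,\Omega$ denote deviations from
the equilibrium. Since $K\one=0$, the mean $\eta$ of $\Omega$ is constant and
does not enter the right side of \eqref{eq:loop}. All claims therefore follow
from the case $\one^T\Omega=0$. The system is affine when $P_L^*=0$, so by the
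linearization theorem it suffices to show that the Jacobian on this subspace
has no eigenvalue with $\operatorname{Re}\lambda\ge0$.

The gains satisfy $\kappa=\alpha$, $\beta_i<0$, and
$0<\gamma_i<\alpha_i\beta_i$. Hence the numbers
\[
a_i=-\gamma_i/\beta_i,\qquad b_i=-\alpha_i-a_i,\qquad d_i=-\beta_i/b_i
\]
are positive. Replace $(I_t,v)$ by the coordinates
\[
p=[a]v,\qquad q=I_t-p .
\]
Then $[\beta]I_t+[\gamma]v=[\beta]q$, and the linearization of \eqref{eq:loop}
becomes
\begin{subequations}
\label{eq:circuit}
\begin{align}
C_t\dot V&=p+q-BI-GV,\label{eq:cV}\\
[a]^{-1}\dot p&=-V-K\Omega,\label{eq:cp}\\
[b]^{-1}\dot q&=-V-K\Omega-[d]q,\label{eq:cq}\\
L\dot I&=B^TV-RI,\label{eq:cI}\\
\dot\Omega&=K^T(p+q),\label{eq:cOm}
\end{align}
\end{subequations}
where $G$ is the diagonal matrix of incremental conductances at $\bar V$. Its
entries are nonnegative by \eqref{eq:load}.

Let $(V,p,q,I,\Omega)\ne0$, with $\one^T\Omega=0$, be a complex eigenvector for
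an eigenvalue $\lambda$. It satisfies \eqref{eq:circuit} with $d/dt$ replaced
by $\lambda$. Multiply the five equations by
$V\ct,p\ct,q\ct,I\ct,\Omega\ct$, respectively, and add. The coupling terms
occur in pairs $z-z\ct$, so taking real parts leaves
\begin{equation}
\label{eq:balance}
W\operatorname{Re}\lambda=-V\ct GV-q\ct[d]q-I\ct RI,
\end{equation}
where
\[
W=V\ct C_tV+p\ct[a]^{-1}p+q\ct[b]^{-1}q+I\ct LI+\Omega\ct\Omega
\]
is positive. If $\operatorname{Re}\lambda\ge0$, then \eqref{eq:balance} forces
$q=0$ and $I=0$. Now \eqref{eq:cq} gives $V=-K\Omega$, whence $s^TV=0$, and
\eqref{eq:cI} gives $B^TV=0$. Thus $V=0$ by \eqref{eq:connected}, and $p=0$ by
\eqref{eq:cV}. Finally, $K\Omega=0$ and $\one^T\Omega=0$ give $\Omega=0$. The
eigenvector vanishes, a contradiction.

\textit{Statement 2):} Delete $\Omega$ and \eqref{eq:cOm}, and evaluate $G$ at
$V_{ref}$. If $\operatorname{Re}\lambda\ge0$, then \eqref{eq:balance} again
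gives $q=0$ and $I=0$. Hence $V=0$ by \eqref{eq:cq} and $p=0$ by \eqref{eq:cV},
the same contradiction.
\end{proof}

\begin{remark}\textbf{(Circuit meaning of the gains).}
Equations \eqref{eq:cp} and \eqref{eq:cq} describe an inductance $1/a_i$ in
parallel with a branch of inductance $1/b_i$ and resistance $d_i$. Since
$\alpha_i=-(a_i+b_i)$, $\beta_i=-b_id_i$, and $\gamma_i=a_ib_id_i$, conditions
\eqref{eq:gains} hold exactly when these three elements are positive. For real
states, the stored energy $W/2$ is the Lyapunov function of \cite{NTF}, which
the coordinates $(p,q)$ turn into a sum of squares.
\end{remark}

\section{Counterexamples}
\label{sec:examples}

The following examples justify (C1) and (C3), and are not used in the proofs
above. Both have two nodes and one line, with $R=1$, $s=\one$,
$Y_L=\mathbf{I}$, $\bar I_L=0$, $r=0$, and $V_{ref,1}+V_{ref,2}=2$. Balanced
voltages have the form $V=(1+x,1-x)$, and \eqref{eq:pf} reduces to
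\begin{equation}
\label{eq:two}
6x+\frac{P_{L1}^*}{1+x}-\frac{P_{L2}^*}{1-x}=0 .
\end{equation}
Here $V^*=\one$. As $\LL_e+Y_L$ acts on $H^1$ as multiplication by $3$,
\[
P_{cri}=\frac43\,\Pi=\frac23\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]

\subsection{Failure of the vector-norm bound}
\label{sec:ex1}

Take $P_L^*=(3+3t^3,\,3-3t^3)$ with $0<t\le\frac12$. Clearing denominators
turns \eqref{eq:two} into $x^3=t^3$, so the only solution is $V=(1+t,1-t)$. The
definition printed in \cite{NTF} gives
$\Delta=\|P_{cri}P_L^*\|_\infty=4t^3<1$, and then
$\delta_-=t^3/\delta_+<2t^3<t$. Consequently $\HH$ contains no solution, while
$\II$ contains one because $1-t\ge\frac12>\delta_-$. Both parts of
Statement~1) of \cite[Theorem III.1]{NTF} thus fail, for arbitrarily small
values of the vector norm.

The two norms agree when no row of $P_{cri}[P_L^*]$ has entries of both signs.
In the present problem, however, $\Pi s=0$ implies $P_{cri}[V^*]s=0$. For
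$V^*>0$, every nonzero row of $P_{cri}$ therefore has both signs, and large
loads can cancel in the vector $P_{cri}P_L^*$.

\subsection{Instability after loss of communication}
\label{sec:ex2}

Take $P_L^*=(\frac12,\frac12)$ and $V_{ref}=(\varepsilon,2-\varepsilon)$ with
$0<\varepsilon<1$, and fix any gains allowed by Theorem~\ref{thm:stability}.
Then $x=0$ solves \eqref{eq:two}, and \eqref{eq:load} holds strictly at
$\bar V=\one$, as \cite[Theorem IV.1]{NTF} requires. Yet the Jacobian of the
primary system at $\bar X'$ has trace
\[
\frac{1}{2C_{t1}\varepsilon^2}+O(1)\qquad(\varepsilon\to0).
\]
For small $\varepsilon$ the trace is positive, so $\bar X'$ is unstable.

\section{Conclusions}

The stability theorem of \cite{NTF}, with corrections (C2) and (C3), follows
from the power balance \eqref{eq:balance} of an equivalent passive circuit. The
existence theorem, with correction (C1), follows from the estimate
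\eqref{eq:lip}. Beyond linear algebra, the proofs need only the linearization
theorem and Banach's theorem. As in \cite{NTF}, for general exponents the
existence of a positive equilibrium is a hypothesis and the stability result is
local.

\end{document}
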